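# Memory in Generative Stochastic Networks Is Worth a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent state of a generative stochastic network (GSN) has a memory: each code depends on the previous code as well as on the previous sample. In other Markov chains a memory can act as momentum and reduce the mixing time to its square root. We show that a GSN satisfying the two consistency conditions of Alain et al. (2015) has no momentum. Erasing its memory leaves a denoising auto-encoder with the same decoder. This at most doubles the variance of every sample average, at every sample size, and at most doubles the expected time to find every set. The factor two is optimal, and the encoder may be deep and non-reversible. Mixing from a warm start also gains only a bounded factor. From the worst start, the largest possible gain is of order $\log(1/P_{\min})$, where $P_{\min}$ is the smallest probability of a state. With a factorized decoder, one step of such a GSN is worth at most two sweeps of single-site Gibbs sampling, in variance and in hitting times. Finally, we determine the price of violating the conditions. A chain whose decoder has excess reconstruction loss $\delta$ travels $O(\sqrt n+n\sqrt\delta)$ step lengths in $n$ steps, and this order is attained.

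## 1 Introduction

A denoising auto-encoder (DAE) generates samples by alternately corrupting a point and reconstructing it (Bengio et al., 2013b). Generative stochastic networks (Bengio et al., 2014; Alain et al., 2015) extend this scheme in two ways. The corruption becomes a learned encoder, and the encoder may read its own previous output:

$$H_{t+1}\sim f(\cdot\mid H_t,X_t),\qquad X_{t+1}\sim g(\cdot\mid H_{t+1}).\tag{1}$$

We call the dependence of $H_{t+1}$ on $H_t$ the *memory* of the GSN. One motivation for the extension was faster mixing, following experiments on deep representations by Bengio et al. (2013a). The theory of Alain et al. identifies the stationary distribution of (1), but says nothing about its speed. This suggests a question: *how much faster can a GSN be than the DAE obtained by erasing its memory?*

We answer this question through the following contributions.

**1 – Intuition:** Section 2 explains why one might expect a quadratic speed-up, and why optimal reconstruction prevents it.

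**2 – Main result:** Under the consistency conditions, memory gains at most a factor two in the variance of sample averages (Theorem 3) and in hitting times (Theorem 4).

**3 – Mixing times:** The gain is bounded from each warm start. From the worst start it is $O(\log(1/P_{\min}))$, or $O(\log\log(1/P_{\min}))$ if the GSN has to mix in $\chi^2$ distance (Theorem 6).

**4 – Dependency networks:** With a factorized decoder, the same comparisons hold against single-site Gibbs sampling, a chain that does not depend on the architecture (Theorem 7).

**5 – Imperfect decoders:** Without the consistency conditions, the possible acceleration is controlled by the excess reconstruction loss (Theorem 8).

**6 – Examples:** Section 4 shows that the factor two, both logarithmic factors, and the dependence on the excess loss are optimal.

## 2 Walking without momentum

A reversible chain with steps of length $s$ needs about $s^{-2}$ steps to cross a region of unit size. An auxiliary variable that remembers the direction of travel can reduce this to $s^{-1}$ (Diaconis et al., 2000). The general theory of such lifted chains limits the gain to roughly a square root (Chen et al., 1999; Eberle and Lörler, 2024). The latent state of a GSN looks like a natural place to store a direction.

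The obstacle is the training criterion. An optimal decoder draws $X_t$ from the conditional law of $X_{t-1}$ given $H_t$. Whatever the code remembers, it therefore makes the same prediction for the next sample as for the last one. Each move is then a difference of two prediction errors. One family of errors is uncorrelated forwards in time and the other backwards, so neither can accumulate faster than $\sqrt n$. This splitting is the forward–backward martingale method, which Lyons and Zheng (1988) introduced for reversible processes (see also Naor et al., 2006). We will see that it applies to GSNs although they need not be reversible.

Several special cases have been studied in the Monte Carlo literature, where a DAE is a two-block Gibbs sampler (Liu et al., 1994). If $f(\cdot\mid\cdot,x)$ is reversible, a comparison with exact Gibbs sampling follows from Dirichlet forms or conductances (Qin et al., 2023; Ascolani et al., 2024). These quantities do not rule out the square-root speed-up of a non-reversible chain.

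A deterministic scan is a non-reversible memory of a particular kind, a counter that ignores the samples. Greenwood et al. (1998) derived information bounds for deterministic and random scans. The Cramér–Rao idea behind Theorem 3 is theirs, and we regard its asymptotic form for a deterministic scan as theirs too. He et al. (2016) and Gaitonde and Mossel (2024) compare the mixing times of the two scans, and Kwon (2026) records a factor two for the spectral gap of one sweep. A recent preprint (arXiv:2612.45195, Proposition 7) finds that one momentum version of random scan gains at most a factor four on Gaussian targets. Gagnon and Maire (2024) prove a factor two in the opposite direction, limiting how much a lifted sampler can lose.

We know of no earlier constant-factor limit on the gain from a general memory, which may be non-reversible and may react to the samples.

## 3 Comparing a GSN with its denoising auto-encoder

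We first define the two chains and establish the forward–backward decomposition. We then compare sample averages, hitting times and mixing times, and finish with factorized and imperfect decoders.

### 3.1 Exact GSNs

The samples and the codes take values in standard Borel spaces $\mathcal X$ and $\mathcal H$. Let $P$ be the data distribution. Unless stated otherwise, chain (1) starts from $X_0\sim P$ and $H_0\sim e(\cdot\mid X_0)$, where $e$ is a Markov kernel. Write $\pi(dx,dh)=P(dx)\,e(dh\mid x)$, and let $\rho=Pe$ be the marginal law of the code.

We call the GSN **exact** if

$$\int f(\cdot\mid h,x)\,e(dh\mid x)=e(\cdot\mid x)\quad\text{for }P\text{-almost every }x,\tag{C1}$$

$$\pi(dx,dh)=\rho(dh)\,g(dx\mid h).\tag{C2}$$

These are the two conditions of Alain et al. (2015, Theorem 3). The first says that $H_0$ and $H_1$ have the same law given $X_0$. Given the first, the second says that $X_0$ and $X_1$ have the same law given $H_1$. By induction, both $(X_t,H_t)$ and $(X_t,H_{t+1})$ have law $\pi$ for every $t$.

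The **associated DAE** replaces $f(\cdot\mid h,x)$ by $e(\cdot\mid x)$. It has the same decoder, the same joint law $\pi$ and the same reconstruction loss. Our comparisons count steps of the two chains, and ignore the cost of computing a step.

Define $G:L^2(P)\to L^2(\rho)$ by $G\psi(h)=\int\psi(x)\,g(dx\mid h)$. By (C2), its adjoint is $G^*y(x)=\int y(h)\,e(dh\mid x)$. The transition operator of the DAE is $K=G^*G$, so $0\le K\le I$. Its Dirichlet form

$$\mathcal E(\psi)=\langle\psi,(I-K)\psi\rangle=\mathbb E_\pi\big(\psi(X)-G\psi(H)\big)^2$$

is the mean squared error in reconstructing the feature $\psi$.

Let $K_n(x,\cdot)$ be the law of $X_n$ in the GSN given $X_0=x$. It preserves $P$, but in general it is not a power of $K_1$. Expectations refer to the GSN unless marked otherwise.

### 3.2 Reading the chain in both directions

List the variables in the order $X_0,H_1,X_1,H_2,\dots$. For $\psi\in L^2(P)$ and $t\ge1$, define the prediction errors

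$$\xi_t=\psi(X_t)-G\psi(H_t),\qquad \eta_t=\psi(X_{t-1})-G\psi(H_t).$$

Then

$$\psi(X_n)-\psi(X_0)=\sum_{t=1}^n\xi_t-\sum_{t=1}^n\eta_t.\tag{2}$$

**Lemma 1.** *The following hold in an exact GSN.*

*(a) The error $\xi_t$ has mean zero given the list up to and including $H_t$. The error $\eta_t$ has mean zero given the list from $H_t$ onwards. Each of the sequences $(\xi_t)$ and $(\eta_t)$ is orthogonal, and every term has mean square $\mathcal E(\psi)$.*

*(b) The variable $Z_n=\psi(X_0)+\xi_1+\dots+\xi_n$ satisfies*

$$\mathbb E Z_n^2=\|\psi\|^2+n\,\mathcal E(\psi),\qquad \mathbb E[Z_n\mid X_j]=\psi(X_j)\quad\text{for all }0\le j\le n.$$

**Proof.** The claim about $\xi_t$ is immediate from (1). Given $H_t$, the later variables are generated independently of $X_{t-1}$. The law of $X_{t-1}$ given the list from $H_t$ onwards is therefore its law given $H_t$. This is $g(\cdot\mid H_t)$, because $(X_{t-1},H_t)\sim\pi$, and the claim about $\eta_t$ follows. Orthogonality follows from these conditional means. Each error is a copy of $\psi(X)-G\psi(H)$ under $\pi$, which gives its mean square.

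The terms of $Z_n$ are orthogonal by (a), which gives $\mathbb EZ_n^2$. By (2),

$$Z_n=\psi(X_j)+\sum_{t\le j}\eta_t+\sum_{j<t\le n}\xi_t,$$

and by (a) every term in the two sums has mean zero given $X_j$. ∎

A first consequence is that an exact GSN moves diffusively.

**Proposition 2.** *In an exact GSN, for every $\psi\in L^2(P)$ and $n\ge1$,*

$$\mathbb E\big(\psi(X_n)-\psi(X_0)\big)^2\le(4n-2)\,\mathcal E(\psi),\qquad \|\psi-K_n\psi\|^2\le n\,\mathcal E(\psi).$$

**Proof.** Write $\psi(X_n)-\psi(X_0)=\xi_n-\eta_1+R$, where $R=G\psi(H_n)-G\psi(H_1)$. The three terms are orthogonal by Lemma 1(a). Since $R=\sum_{t=1}^{n-1}\xi_t-\sum_{t=2}^n\eta_t$, the triangle inequality gives $\mathbb ER^2\le4(n-1)\mathcal E(\psi)$. This proves the first bound.

Conditioning (2) on $X_0$ gives $(\psi-K_n\psi)(X_0)=\mathbb E[\sum_{t\le n}\eta_t\mid X_0]$. Jensen's inequality proves the second bound. ∎

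The correlation of $\psi$ at lag $n$ is thus at least $1-(2n-1)\mathcal E(\psi)/\operatorname{Var}\psi$. If the DAE has spectral gap $\gamma$, the GSN needs at least $1/(4\gamma)$ steps to bring all correlations below $1/2$.

### 3.3 Main result about sample averages

Lemma 1(b) provides a single variable, of controlled size, that has the same covariance with a given feature at every time. Averaging over the run cannot reduce this covariance, so the average must fluctuate.

Write $\bar\phi_n=\frac1n\sum_{j=0}^{n-1}\phi(X_j)$, and let $\sigma^2(\phi)=\liminf_n n\operatorname{Var}\bar\phi_n\in[0,\infty]$ be the asymptotic variance.

**Theorem 3.** *For every exact GSN, every $\phi\in L^2(P)$ with mean zero, and every $n\ge1$,*

$$\operatorname{Var}_{\rm GSN}\bar\phi_n\ \ge\ \big\langle\phi,\,[I+(n-1)(I-K)]^{-1}\phi\big\rangle\ \ge\ \tfrac12\operatorname{Var}_{\rm DAE}\bar\phi_n.\tag{3}$$

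*Moreover,*

$$\sigma^2_{\rm GSN}(\phi)\ \ge\ \tfrac12\big(\sigma^2_{\rm DAE}(\phi)+\operatorname{Var}_P\phi\big).\tag{4}$$

**Proof.** Assume $\phi\ne0$ and apply Lemma 1(b) to $\psi=[I+(n-1)(I-K)]^{-1}\phi$. We obtain

$$\mathbb E[Z_{n-1}\bar\phi_n]=\langle\phi,\psi\rangle,\qquad \mathbb EZ_{n-1}^2=\langle\phi,\psi\rangle>0.$$

The Cauchy–Schwarz inequality gives the first half of (3).

Let $m_\phi$ be the spectral measure of $K$ at $\phi$, which is supported in $[0,1]$. The middle term of (3) is $\int[\lambda+n(1-\lambda)]^{-1}dm_\phi$. The variance for the DAE is $\int V_n\,dm_\phi$, where

$$V_n(\lambda)=\frac1{n^2}\sum_{i,j=0}^{n-1}\lambda^{|i-j|}.$$

Put $S=1+\lambda+\dots+\lambda^{n-1}$. Each row of the double sum is at most $2S$, so $V_n\le2S/n$. Summing the geometric series gives $n(1-\lambda)V_n=1+\lambda-2\lambda S/n$. Hence

$$[\lambda+n(1-\lambda)]\,V_n(\lambda)\le1+\lambda\le2,$$

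which proves the second half of (3).

As $n\to\infty$, we have $n/[\lambda+n(1-\lambda)]\uparrow1/(1-\lambda)$ and $nV_n(\lambda)\uparrow(1+\lambda)/(1-\lambda)$. Monotone convergence and the identity $\frac1{1-\lambda}=\frac12\big(\frac{1+\lambda}{1-\lambda}+1\big)$ give (4). ∎

Memory can therefore at most double the effective sample size. The same conclusion applies to any two-block sampler that draws the block of interest exactly from its conditional law. No lifted, over-relaxed or Hamiltonian update of the other block gains more than a factor two over an exact draw.

### 3.4 Finding a mode

Samplers are also judged by how quickly they find a given region. For a measurable set $A$, let $\tau_A=\min\{n\ge1:X_n\in A\}$. More generally, for a measurable $v:\mathcal X\to[0,1]$, let

$$\Lambda(v)=\sum_{n\ge0}\mathbb E\big[v(X_1)\cdots v(X_n)\big].$$

This is the expected duration of a search that stops at step $t$ with probability $1-v(X_t)$. In particular, $\Lambda(1_{A^c})=\mathbb E\tau_A$.

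**Theorem 4.** *For every exact GSN and every such $v$,*

$$\Lambda_{\rm GSN}(v)\ \ge\ \tfrac12\,\Lambda_{\rm DAE}\Big(\frac{1+v}2\Big).$$

*Consequently, $\mathbb E_{\rm GSN}\,\tau_A\ge\frac12\mathbb E_{\rm DAE}\,\tau_A$ for every $A$.*

**Proof.** By monotone convergence we may assume $\sup v<1$. Put $v'=(1+v)/2$, and define operators on $L^2(\rho)$ by

$$Tk(h)=\mathbb E[v(X_1)k(H_2)\mid H_1=h],\qquad T'y=G(v'\,G^*y).$$

Both have norm less than one. Let $k=(I-T)^{-1}1$ and $y=(I-T')^{-1}1$. Expanding the inverses and using the Markov property at each $H_t$ gives $\langle k,1\rangle=\Lambda_{\rm GSN}(v)$ and $\langle y,1\rangle=\Lambda_{\rm DAE}(v')$. Therefore

$$\Lambda_{\rm GSN}(v)-\tfrac12\Lambda_{\rm DAE}(v')=\langle k,(I-T)k\rangle-\langle y,(I-T)k\rangle+\tfrac12\langle y,(I-T')y\rangle.\tag{5}$$

We show that the right side is a sum of squares. Given $X_1$, both $H_1$ and $H_2$ have law $e(\cdot\mid X_1)$. Abbreviate $v=v(X_1)$, $\bar k=G^*k(X_1)$ and $\bar y=G^*y(X_1)$, and put

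$$a=k(H_1)-\bar k,\qquad a'=k(H_2)-\bar k,\qquad b=y(H_1)-\bar y.$$

These three variables have mean zero given $X_1$. Thus

$$\begin{aligned}
\langle k,(I-T)k\rangle&=\mathbb E\big[(1-v)\bar k^2+a(a-va')\big],\\
\langle y,(I-T)k\rangle&=\mathbb E\big[(1-v)\bar y\bar k+b(a-va')\big],\\
\langle y,(I-T')y\rangle&=\mathbb E\big[\tfrac12(1-v)\bar y^2+b^2\big].
\end{aligned}$$

Now use $2a(a-va')=(a-va')^2+a^2-v^2a'^2$ and $\mathbb E[a'^2\mid X_1]=\mathbb E[a^2\mid X_1]$. The right side of (5) becomes

$$\mathbb E\Big[(1-v)\big(\bar k-\tfrac12\bar y\big)^2+\tfrac12(a-va'-b)^2+\tfrac12(1-v^2)a^2\Big]\ge0.$$

The claim about $\tau_A$ follows because $\Lambda$ is increasing and $v'\ge v$. ∎

### 3.5 Mixing times

To treat chains started far from equilibrium, we use a second property of exact GSNs. Condition (C1) depends on $P$ only through its null sets. The same encoder therefore serves any reweighting of the data, once the decoder is adjusted.

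**Lemma 5.** *Consider an exact GSN and a distribution $\nu$ with $\mathrm{KL}(\nu\|P)<\infty$. Put $D(\nu)=\mathrm{KL}(\nu\|P)-\mathrm{KL}(\nu e\|\rho)$. Then*

$$\mathrm{KL}(\nu\|\nu K_n)\ \le\ nD(\nu)\ \le\ n\big[\mathrm{KL}(\nu\|P)-\mathrm{KL}(\nu K\|P)\big].$$

**Proof.** Let $u=d\nu/dP$ and $g_u(dx\mid h)=u(x)g(dx\mid h)/Gu(h)$. This decoder is defined for $\nu e$-almost every $h$. The GSN $(f,g_u)$ is exact for $\nu$, with the same $e$.

Start both $(f,g_u)$ and $(f,g)$ from $X_0\sim\nu$ and $H_0\sim e(\cdot\mid X_0)$. In the first chain, $X_n\sim\nu$ and every $H_t\sim\nu e$. In the second, $X_n\sim\nu K_n$. The chains differ only in their $n$ decoding steps. By the chain rule, the divergence between their path laws is

$$n\int\mathrm{KL}\big(g_u(\cdot\mid h)\,\|\,g(\cdot\mid h)\big)\,(\nu e)(dh)=nD(\nu).$$

Data processing gives the first inequality. It also gives $\mathrm{KL}(\nu K\|P)\le\mathrm{KL}(\nu e\|\rho)$, which is the second. ∎

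When $\mathcal X$ is finite, we assume that it has at least two points and that $P_{\min}=\min_xP(x)>0$. Define

$$t_{\rm mix}^{\rm GSN}=\min\Big\{n\ge1:\max_x\|K_n(x,\cdot)-P\|_{\rm TV}\le\tfrac14\Big\}.$$

Define $t_2^{\rm GSN}$ in the same way with $\chi^2(K_n(x,\cdot)\|P)\le\frac14$, and $t_{\rm mix}^{\rm DAE}$ with $K^n$ in place of $K_n$. Maximizing over the initial code as well could only increase the two GSN times, so the bounds below also hold under that convention.

**Theorem 6.** *Consider an exact GSN.*

*(a) For every initial distribution $\mu$ and all $m,n\ge1$,*

$$\|\mu K^m-P\|_{\rm TV}\le\|\mu K_n-P\|_{\rm TV}+\sqrt{\frac{n\,\chi^2(\mu\|P)}{8m}}.$$

*(b) If $\mathcal X$ is finite, then $t_{\rm mix}^{\rm DAE}\le\big\lceil32\,t_{\rm mix}^{\rm GSN}\log(1/P_{\min})\big\rceil$.*

*(c) If $\mathcal X$ is finite, then for every $\nu$,*

$$\mathrm{KL}(\nu K\|P)\le\Big(1-\frac1{4t_2^{\rm GSN}}\Big)\mathrm{KL}(\nu\|P).$$

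*Consequently, $t_{\rm mix}^{\rm DAE}\le\big\lceil4\,t_2^{\rm GSN}\log\big(8\log(1/P_{\min})\big)\big\rceil$.*

**Proof.** In each part we may assume that the divergence or mixing time on the right is finite.

(a) We have $(1-\lambda)\lambda^{2m}\le1/(2m)$ on $[0,1]$. Proposition 2 therefore gives

$$\|(I-K_n)K^m\psi\|^2\le n\,\mathcal E(K^m\psi)\le\frac n{2m}\|\psi\|^2.$$

The adjoint $K^m(I-K_n^*)$ satisfies the same bound. If $u=d\mu/dP$, then $\mu K^m-\mu K_nK^m$ has density $K^m(I-K_n^*)(u-1)$. Its total variation norm is thus at most $\frac12\sqrt{n\chi^2(\mu\|P)/(2m)}$. Finally, $\|\mu K_nK^m-P\|_{\rm TV}\le\|\mu K_n-P\|_{\rm TV}$.

(b) For every $\nu$,

$$\nu K_n-P=\sum_x\big(\nu(x)-P(x)\big)\big(K_n(x,\cdot)-P\big).\tag{6}$$

Take $n=t_{\rm mix}^{\rm GSN}$. Then (6) gives $\|\nu K_n-P\|_{\rm TV}\le\frac12\|\nu-P\|_{\rm TV}$, and hence $\|\nu-P\|_{\rm TV}\le2\|\nu-\nu K_n\|_{\rm TV}$. By Pinsker's inequality and Lemma 5,

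$$\|\nu-P\|_{\rm TV}^2\le2n\big[\mathrm{KL}(\nu\|P)-\mathrm{KL}(\nu K\|P)\big].$$

Sum this over $\nu=K^j(x,\cdot)$ for $0\le j<m$. The left side is non-increasing in $j$ and the right side telescopes, so

$$m\,\|K^m(x,\cdot)-P\|_{\rm TV}^2\le2n\log(1/P(x)).$$

This proves (b).

(c) Take $n=t_2^{\rm GSN}$ and let $r=d(\nu K_n)/dP$. By (6), $\|r-1\|_{L^2(P)}\le\|\nu-P\|_{\rm TV}$. Pinsker's inequality then gives

$$\log\mathbb E_Pr^2\le\|r-1\|_{L^2(P)}^2\le\tfrac12\mathrm{KL}(\nu\|P).$$

By the variational inequality for relative entropy,

$$2\,\mathbb E_\nu\log r\le\mathrm{KL}(\nu\|P)+\log\mathbb E_Pr^2\le\tfrac32\mathrm{KL}(\nu\|P).$$

Hence $\mathrm{KL}(\nu\|\nu K_n)=\mathrm{KL}(\nu\|P)-\mathbb E_\nu\log r\ge\frac14\mathrm{KL}(\nu\|P)$, and Lemma 5 gives the contraction. The divergence starts at no more than $\log(1/P_{\min})$. Once it falls to $1/8$, the total variation distance is at most $1/4$. ∎

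By part (a), if the GSN is $\varepsilon$-close to $P$ after $n$ steps from $\mu$, the DAE is $2\varepsilon$-close after $\lceil n\chi^2(\mu\|P)/(8\varepsilon^2)\rceil$ steps. At fixed accuracy, an unbounded gain requires increasingly atypical starting distributions.

### 3.6 Factorized decoders and dependency networks

The associated DAE depends on the learned representation, so a good representation might still make both chains fast. For the factorized decoders used by Alain et al., there is a limit that depends on $P$ alone.

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, and let

$$Q\psi=\frac1d\sum_{i=1}^d\mathbb E_P[\psi\mid X_{-i}]$$

be the random-scan Gibbs sampler. This is the chain of a dependency network with the true conditionals. We call $d$ of its steps a sweep.

**Theorem 7.** *Consider an exact GSN in which every $g(\cdot\mid h)$ is a product distribution. Then, for all $\phi\in L^2(P)$, all $n\ge1$ and all $A$,*

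$$\operatorname{Var}_{\rm GSN}\bar\phi_n\ge\tfrac12\operatorname{Var}_Q\bar\phi_{dn},\qquad \mathbb E_{\rm GSN}\,\tau_A\ge\frac1{2d}\,\mathbb E_Q\,\tau_A.$$

*Theorem 6 also holds with $Q$ in place of the DAE, once $t_{\rm mix}^{\rm GSN}$, $t_2^{\rm GSN}$ and the $n$ under the square root are multiplied by $d$.*

**Proof.** We begin with a known comparison for mixtures of product measures, as used by Eldan et al. (2022). For independent coordinates, $\operatorname{Var}\psi\le\sum_i\mathbb E\operatorname{Var}(\psi\mid X_{-i})$. The same inequality holds for $\operatorname{Ent}u=\mathbb E[u\log u]-\mathbb Eu\log\mathbb Eu$, where $u\ge0$ (Boucheron et al., 2013, Chapters 3 and 4). Apply these inequalities given $H$. Removing $H$ from the conditioning can only increase the expected conditional variance or entropy, so

$$\mathcal E(\psi)\le\sum_i\mathbb E_P\operatorname{Var}(\psi\mid X_{-i}),\qquad D(uP)=\mathbb E\operatorname{Ent}(u\mid H)\le\sum_i\mathbb E_P\operatorname{Ent}(u\mid X_{-i}).$$

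Together with convexity of relative entropy, this gives

$$I-K\le d(I-Q),\qquad D(\nu)\le d\big[\mathrm{KL}(\nu\|P)-\mathrm{KL}(\nu Q\|P)\big].\tag{7}$$

By (7), $I+(n-1)(I-K)\le I+(dn-1)(I-Q)$, and inversion reverses this order. Since $0\le Q\le I$, the second half of (3) applies to $Q$ with $dn$ samples. This proves the variance bound.

For a $P$-reversible kernel $R$, let $R_A$ be its compression to the functions that vanish on $A$. For $0<\theta<1$,

$$\Lambda_R(\theta1_{A^c})=1+\theta\big\langle1_{A^c},(I-\theta R_A)^{-1}1_{A^c}\big\rangle.$$

By (7), $I-\theta K_A\le d(I-\theta Q_A)$. Inverting and letting $\theta\uparrow1$ gives $\mathbb E_{\rm DAE}\tau_A\ge\mathbb E_Q\tau_A/d$. Theorem 4 now gives the hitting-time bound.

Finally, (7) shows that the second bound of Proposition 2 and the outer inequality of Lemma 5 hold for $Q$, with an extra factor $d$. The proof of Theorem 6 then applies with $Q$ in place of $K$. ∎

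This theorem covers the block Gibbs sampler of a deep Boltzmann machine of any depth, which is an exact GSN for its visible marginal.

It also gives explicit lower bounds. Let $P$ be the Curie–Weiss model on $d$ spins at a fixed temperature below the critical one. Then $Q$ has mixing time $e^{\Omega(d)}$ (Levin and Peres, 2017, Theorem 15.3), and $\log(1/P_{\min})=O(d)$. Every exact GSN for $P$ with a factorized decoder therefore has mixing time $e^{\Omega(d)}$, whatever its latent space and encoder.

### 3.7 Decoders that are not optimal

A trained network need not be exact. In particular, we make no such claim for the networks in the experiments of Alain et al., which use walkback training and a fixed $H_0$.

Consider then any chain of the form (1), run from a stationary distribution, and define

$$\delta=\mathrm{KL}\big(\operatorname{Law}(X_0,H_1)\,\|\,\operatorname{Law}(X_1,H_1)\big).$$

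This is the excess of the reconstruction log-loss of $g$ over that of the best decoder, measured on the chain's own samples. It vanishes if and only if the GSN is exact for that stationary distribution.

**Theorem 8.** *In any stationary GSN, let $\psi(X_0)$ be square integrable and let $\Delta^2=\mathbb E(\psi(X_1)-\psi(X_0))^2$. If $\delta<\infty$, then for every $n\ge1$,*

$$\mathbb E\,|\psi(X_n)-\psi(X_0)|\le\sqrt2\,\Delta\,\big(\sqrt n+n\sqrt\delta\big).$$

**Proof.** Identity (2) still holds. Put $b(H_t)=\mathbb E[\eta_t\mid H_t]$. The argument of Lemma 1(a) shows that $(\xi_t)$ and $(\eta_t-b(H_t))$ are orthogonal sequences. Also, $\xi_1$ is orthogonal to $\eta_1$, so $\Delta^2=\mathbb E\xi_1^2+\mathbb E\eta_1^2$. Therefore

$$\mathbb E|\psi(X_n)-\psi(X_0)|\le\sqrt n\,\big(\|\xi_1\|_2+\|\eta_1\|_2\big)+n\,\mathbb E|b(H_1)|\le\sqrt{2n}\,\Delta+n\,\mathbb E|b(H_1)|.$$

Let $p$ and $q$ be the densities of $(X_0,H_1)$ and $(X_1,H_1)$ with respect to a common measure. Put $F(x,h)=\operatorname{sign}(b(h))\,(\psi(x)-G\psi(h))$. Then $\int Fp=\mathbb E|b(H_1)|$ and $\int Fq=0$. By Cauchy–Schwarz,

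$$\big(\mathbb E|b(H_1)|\big)^2\le\int F^2(\sqrt p+\sqrt q)^2\cdot\int(\sqrt p-\sqrt q)^2.$$

The first factor is at most $2\int F^2(p+q)\le2\Delta^2$. The second is the squared Hellinger distance, which is at most $\delta$. ∎

The last step bounds a drift by a divergence, as in thermodynamic speed limits (Shiraishi et al., 2018). The theorem says that travelling a unit distance takes at least of order $\min\{\Delta^{-2},\Delta^{-1}\delta^{-1/2}\}$ steps. A full square-root speed-up thus requires an excess loss bounded away from zero.

## 4 Examples attaining the bounds

We now show that the bounds cannot be improved, beginning with random walks on graphs and ending with two continuous models.

### 4.1 Examples regarding the factor two

Take a finite connected graph with positive edge weights $w(x)$, allowing loops. The samples are the edges and the codes are the vertices. Let $\pi(x,h)$ be proportional to $w(x)$ when $h$ is an endpoint of $x$, and zero otherwise. A loop has one endpoint. Then $g$ chooses an incident edge with probability proportional to its weight, and $e$ chooses an endpoint uniformly.

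Any encoder that permutes the endpoints of each edge satisfies (C1). The *crossing* GSN always moves to the other endpoint, a discrete form of over-relaxation (Adler, 1981). Its codes perform the weighted random walk, while the codes of the DAE perform the lazy walk.

**Proposition 9.** *The crossing GSN attains equality in (4) for every graph and every $\phi$. The constant $4n-2$ in Proposition 2 and the constants $\frac12$ in Theorems 3 and 4 are optimal.*

**Proof.** For every function $y$ on the vertices, $y(H_{t+1})=2G^*y(X_t)-y(H_t)$. The codes therefore have transition operator $2GG^*-I$. For $\phi$ with mean zero and $n\ge1$, Lemma 1(a) gives

$$\mathbb E[\phi(X_0)\phi(X_n)]=\mathbb E[G\phi(H_1)G\phi(H_n)]=\langle\phi,K(2K-I)^{n-1}\phi\rangle.$$

By connectedness, the eigenvalues of $K$ on such functions lie in $[0,1)$. For each of them,

$$1+2\sum_{n\ge1}\lambda(2\lambda-1)^{n-1}=\frac1{1-\lambda},$$

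which is equality in (4).

Now take the path on $\{0,\dots,N\}$ with unit weights. The operator $K$ shares the eigenvalue $\lambda=\cos^2(\pi/2N)$ with the lazy walk $GG^*$, and $\lambda\to1$ as $N\to\infty$. For the corresponding eigenfunction, $\sigma^2_{\rm DAE}/\sigma^2_{\rm GSN}=1+\lambda\to2$. Its mean squared displacement divided by $\mathcal E(\phi)$ is

$$\frac{2\,[1-\lambda(2\lambda-1)^{n-1}]}{1-\lambda}\longrightarrow4n-2.$$

Finally, let $A$ consist of the edge $\{0,1\}$, and condition on $H_1=j\ge1$. In the GSN, $\tau_A$ is the time for the simple walk to reach $0$, which has mean $j(2N-j)$. In the DAE, it is at least the time for the lazy walk to reach $1$, which has mean $2(j-1)(2N-1-j)$. Averaging over $j\sim\rho$ gives $(\frac23+o(1))N^2$ and $(\frac43+o(1))N^2$ respectively. ∎

### 4.2 Examples regarding the worst starting point

The factor two does not extend to worst-case mixing times.

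**Proposition 10.** *There is an absolute constant $c>0$ such that each of the following holds along a sequence of finite exact GSNs with $P_{\min}\to0$:*

$$\text{(a)}\quad t_{\rm mix}^{\rm DAE}\ge c\,t_{\rm mix}^{\rm GSN}\log(1/P_{\min}),\qquad\text{(b)}\quad t_{\rm mix}^{\rm DAE}\ge c\,t_2^{\rm GSN}\log\log(1/P_{\min}).$$

**Proof.** Part (a) is proved in the Appendix. Part (b) is the familiar coupon-collector effect. Let $P$ be uniform on $\{0,1\}^d$ and let $H=(i,X_{-i})$. The kernel $e$ chooses $i$ uniformly, the encoder $f$ advances $i$ cyclically, and the decoder fills in a fair bit. Then $K_d(x,\cdot)=P$, so $t_2^{\rm GSN}\le d$. The DAE is the lazy walk on the cube, with mixing time $(\frac12+o(1))\,d\log d$ (Levin and Peres, 2017, Theorem 18.3). ∎

### 4.3 An example with a factorized decoder

A single latent variable is enough to approach two sweeps per step.

**Proposition 11.** *For every $d\ge2$, there are an exact GSN on $\mathbb R^d$ with a factorized decoder and a feature $\phi$ such that*

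$$\frac{\sigma_Q^2(\phi)}{\sigma_{\rm GSN}^2(\phi)}=\frac{2d^2-1}{d+1}=(2-o(1))\,d.$$

**Proof.** Let $H\sim N(0,1)$. Given $H$, let the coordinates of $X$ be independent $N(H,1)$ variables. Put $\phi(x)=\sum_ix_i$, so that $\operatorname{Var}\phi=d(d+1)$ and $G\phi(h)=d\,h$. The law $e(\cdot\mid x)$ is Gaussian with mean $\phi(x)/(d+1)$, and is preserved by the reflection

$$H_{t+1}=\frac{2\phi(X_t)}{d+1}-H_t.$$

Since $\mathbb E[H_{t+1}\mid H_t]=\frac{d-1}{d+1}H_t$, the covariance of $\phi$ at lag $n\ge1$ is $d^2\big(\frac{d-1}{d+1}\big)^{n-1}$. Summing gives $\sigma^2_{\rm GSN}(\phi)=(d+1)\operatorname{Var}\phi$.

Under $P$, the mean of coordinate $i$ given the others is $(\phi(x)-x_i)/d$. Hence $Q\phi=(1-d^{-2})\phi$, and $\sigma_Q^2(\phi)=(2d^2-1)\operatorname{Var}\phi$. ∎

### 4.4 An example with momentum

Our last example stores a velocity in the code. Its stationary distribution is exactly the target, and it gains speed by accepting a larger reconstruction loss.

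**Proposition 12.** *For all $s\in(0,1)$ and $\delta_0\in[0,1]$, there is a stationary GSN whose samples are uniform on the circle, with $\delta\le\delta_0$, such that $\psi=\cos$ has $\Delta\le2s$ and*

$$\mathbb E|\psi(X_n)-\psi(X_0)|\ge c\,\min\big\{1,\ s(\sqrt n+n\sqrt{\delta_0})\big\}\qquad\text{for all }n\ge1.$$

*Here $c>0$ is an absolute constant.*

**Proof.** Let $H=(Y,V)$, with $X,Y\in\mathbb R/2\pi\mathbb Z$ and $V\in\mathbb R$. Put $a=s\sqrt{2\delta_0}$ and $\theta=1-s^2$. With independent standard normal variables $U_t,U_t',U_t''$, define

$$V_t=\theta V_{t-1}+\sqrt{1-\theta^2}\,U_t'',\qquad Y_t=X_{t-1}+aV_t+sU_t',\qquad X_t=Y_t+sU_t.$$

The chain is stationary when $Y_0$ is uniform, $V_0$ is an independent standard normal, and $X_0=Y_0+sU_0$.

Since $Y_1$ is independent of $(V_1,U_1')$, the law of $X_0$ given $H_1$ is $N(Y_1-aV_1,s^2)$ wrapped around the circle. By data processing, $\delta\le a^2/(2s^2)=\delta_0$. Also, $\Delta^2\le a^2+2s^2\le4s^2$.

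We have $X_n=X_0+W$, where $W$ is a centered Gaussian independent of $X_0$, with

$$\operatorname{Var}W=2ns^2+2s^2\delta_0\sum_{i,j=1}^n\theta^{|i-j|}\ \ge\ \min\{1,\ s^2(n+\delta_0n^2)\}.$$

Indeed, if $ns^2\le\frac12$ then every $\theta^{|i-j|}\ge\frac12$, and otherwise the first term exceeds one.

Averaging over $X_0$ gives $\mathbb E|\cos X_n-\cos X_0|=\frac4\pi\mathbb E|\sin(W/2)|$. The ratio of this quantity to $\min\{1,\sqrt{\operatorname{Var}W}\}$ is a positive continuous function of the variance, with positive limits at $0$ and $\infty$. It is therefore bounded below. ∎

## 5 Conclusion

The two conditions that make a GSN consistent also make it diffusive. Under these conditions, memory can at most halve the variance of a sample average or the expected time to find a mode. Unbounded gains in mixing time require atypical starting points, and are at most logarithmic in $1/P_{\min}$. If the decoder is factorized, single-site Gibbs sampling sets the limit for every architecture.

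Memory can still reduce the cost of a step, since $f$ may be much cheaper to sample than $e$. To need substantially fewer steps than Gibbs sampling needs sweeps, however, a GSN must either use a decoder that couples the coordinates or give up optimal one-step reconstruction. Theorem 8 states how much reconstruction loss a given amount of momentum requires.

## Appendix: A logarithmic gain from the worst starting point

We prove Proposition 10(a) in the graph model of Section 4.1. Memory lets the GSN refuse to cross certain edges, and we arrange for these edges to lead into traps. The idea that a bounded change in a walk can steer it through logarithmically many traps comes from Ding and Peres (2013) and Hermon and Peres (2018).

**The graph.** Fix $N\ge2$. The vertices are the pairs $(i,j)$ with $0\le i\le j<N$, together with a hub $o$. We write $(i,N)=o$ for every $i$. The edges are:

- a *ramp edge* from $(i,j)$ to $(i,j+1)$, of weight $2^{i+j}$, for $0\le i\le j<N$;
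- a *side edge* from $(i,j)$ to $(j,j)$, of weight $2^{i+j}$, for $0\le i<j<N$;
- a loop of weight $N4^j$ at each $(j,j)$ with $j<N$;
- a loop $x_o$ at the hub.

For each $j$, the ramp edges have total weight less than $2\cdot4^j$, and the side edges less than $4^j$. The edges other than $x_o$ therefore contribute at most $(N+6)4^N/3\le2^{3N+1}$ to the normalizing constant of $\pi$. Choose the weight of $x_o$ so that this constant equals $2^{3N+4}$. Then

$$\rho(o)\ge P(x_o)\ge\tfrac78,\qquad \log(1/P_{\min})=\Theta(N).$$

At a vertex $(i,j)$ with $i<j<N$, the decoder chooses the forward ramp edge, the backward ramp edge and the side edge with probabilities $\frac25$, $\frac15$ and $\frac25$. At $(j,j)$, it chooses the ramp edge with probability between $\frac1{N+2}$ and $\frac1N$, and a side edge with probability at most $\frac1N$.

**The GSN mixes in $O(N)$ steps.** Let the encoder cross ramp edges and keep the code unchanged on all other edges. This GSN is exact. Fix $i$, and let $t_j$ be the expected number of steps from $(i,j)$ to $(i,j+1)$. Then

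$$t_i\le N+2,\qquad t_j=\tfrac52+\tfrac12t_{j-1}\quad(i<j<N).$$

Summing gives $\sum_jt_j\le7N+4$. From any vertex, the code thus reaches $o$ within $8(7N+4)$ steps with probability at least $\frac78$.

The codes form a Markov chain with stationary law $\rho$. Started at $o$, this chain stays within total variation distance $1-\rho(o)\le\frac18$ of $\rho$ at all times. By the strong Markov property, $H_n$ is within $\frac14$ of $\rho$ at $n=56N+33$, from every initial state. Decoding cannot increase the distance, so $t_{\rm mix}^{\rm GSN}\le56N+33$.

**The DAE needs $\Omega(N^2)$ steps.** The DAE crosses the chosen edge with probability $\frac12$. Define

$$\Phi(j,j)=j,\qquad\Phi(i,j)=j+\tfrac12\quad(i<j<N),\qquad\Phi(o)=N.$$

At $(i,j)$ with $i<j<N$, the expected change of $\Phi$ in one step is at most $\frac15-\frac1{10}-\frac15\cdot\frac12=0$. At $(j,j)$, it is at most $\frac1{2N}\cdot\frac32+\frac1{2N}\cdot\frac12=\frac1N$. At $o$, where $\Phi$ is largest, it is at most zero.

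Let $X_0$ be the loop at $(0,0)$, so that $\Phi(H_1)=0$. Then $\mathbb E_{\rm DAE}\Phi(H_m)\le m/N$, and Markov's inequality gives

$$\Pr(X_m=x_o)\le\Pr(H_m=o)\le m/N^2.$$

For $m\le N^2/2$, the law of $X_m$ is therefore at distance at least $\frac78-\frac12>\frac14$ from $P$. Hence $t_{\rm mix}^{\rm DAE}>N^2/2$, and

$$\frac{t_{\rm mix}^{\rm DAE}}{t_{\rm mix}^{\rm GSN}}\ge\frac{N^2}{2(56N+33)}=\Omega\big(\log(1/P_{\min})\big).\qquad∎$$
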